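# THE EXACT PRICE OF PREFERENCE UNCERTAINTY IN NASH LEARNING FROM HUMAN FEEDBACK

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust Nash learning from human feedback (NLHF) trains one policy against an adversary that picks both a preference kernel and a competing policy. We determine how small the value of this game can be, and how much of it an efficient algorithm can secure. Our starting point is an exact formula for the value under the least favorable reference policy. For $K$ scenarios we evaluate the worst case at every regularization strength $\tau$, and find that about $1/\tau$ scenarios can be exactly as harmful as knowing nothing about preferences. For $d$-dimensional affine families the sharp guarantee is $2^{-(d+1)}$, against $1/(2(d+1))$ when preferences are reward differences. The proof settles a conjecture of Lakos on average distances in normed spaces, including its equality case. Finally, robust NLHF over polytopes is approximation resistant. For small fixed $\tau$, it is NP-hard to improve by any constant on the guarantee of the untrained reference policy, which is near $0$, even when some policy has value near $1/2$. At $\tau=0$ the same problem is a linear program.

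## 1 Introduction

The appeal of NLHF is a universal guarantee. However cyclic the preferences are, some policy has value $1/2$ against every competitor, and that policy can be computed efficiently (Munos et al., 2024). The guarantee concerns one known preference kernel. Estimation error and disagreement among evaluators lead instead to a family of kernels, and to policies optimized against its worst member (Gupta et al., 2025; Ahmed et al., 2026).

Anonymous (2027) makes this robust game convex–concave by lifting the adversary to a joint law over scenarios and responses, and solves it by Mirror-Prox. Both halves of the nominal guarantee remain in question. An example in that paper shows that the robust value can fall below $1/2$, but not how far it can fall. The algorithm for continuous families also assumes exact integration over the ambiguity set. We therefore ask what value robust NLHF always guarantees, and whether an efficient algorithm can obtain more when more is available.

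We call the infimum of the robust value over a class of games its *floor*. Our contributions are the following.

**An exact formula.** A leader facing a joint law can imitate its response marginal. Both KL penalties then collapse into the mutual information between scenario and response. We prove that this strategy gives exactly the value under the least favorable reference (Theorem 3.1).

**Sharp floors.** The formula yields the guarantees below, none of which depends on the number of responses. Passing from reward differences to general kernels changes the dependence on dimension from linear to exponential.

| Family | Guaranteed value | Tightness |
|---|---|---|
| Arbitrary | $-\tau\log\big(\tau(1-e^{-1/\tau})\big)$ | exact for every $\tau$ |
| $K$ scenarios | equation (6) | exact for every $K,\tau$ |
| Affine, dimension $d$ | $2^{-(d+1)}$ | sharp as $\tau\to0$ |
| Affine reward differences, dimension $d$ | $1/(2(d+1))$ | sharp as $\tau\to0$ |
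| Affine on an ellipsoid | $(2-\sqrt2)/4$ | sharp as $\tau\to0$, then $d\to\infty$ |
| Evaluator weights in a KL ball of radius $\rho$ | $1/2-\sqrt{\rho/6}$ | lower bound |

**A conjecture in convex geometry.** The affine floor rests on a sharp bound for the mean distance between two independent points of a convex body. Lakos (2024) conjectured this bound and its equality case for symmetric bodies, as a continuous counterpart of Hadwiger's covering conjecture. We prove both statements for all convex bodies (Theorem 5.1).

**The floor is also the computational limit.** For general polytopes, nothing above the first row of the table can be certified efficiently, even when the true value is arbitrarily close to $1/2$. Finding a better policy is also hard (Theorem 6.2). At $\tau=0.01$, the reference policy always has value at least $0.046$. Unless P = NP, no polynomial-time algorithm reaches $0.049$ on all instances whose optimum is at least $0.43$.

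### 1.1 Related Work

**Robust preference games.** Blackwell winners (Bhatia et al., 2020) and robust lotteries (Khalaf et al., 2026) are unregularized forms of the objective. Gupta et al. (2025), Zhang et al. (2026), Ahmed et al. (2026) and Anonymous (2027) give algorithms for regularized forms. Ahmed et al. point out that the inner problem is a concave minimization, a class that is NP-hard in general. We prove hardness for the game itself, with the optimal gap. Chakraborty et al. (2024) show that a single reward model can serve diverse groups poorly. Our floors concern the best possible policy.

**Imitation.** Answering a mixed attack by sampling from it is the standard route to stable lotteries and small winning committees (Cheng et al., 2020; Charikar et al., 2025). We borrow this idea and the accompanying use of uniformly distributed ranks. The new point is that imitation is exactly optimal in the regularized game once the reference is least favorable.

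**Geometry, couplings and hardness.** Lakos (2024) obtained the conjectured deficit $2^{-d}$ up to a factor of order $d^2\log d$, using coverings. Our proof is a second-moment version of the packing argument of Danzer & Grünbaum (1962). The extremal coupling in Section 4 is due to Wang & Wang (2011). Our reduction decodes labels from large $\ell_2$ norms, as in Guruswami et al. (2016), and passes from values to policies by a pruning argument in the style of Selman (1979).

## 2 Preliminaries

**The robust game.** Fix a prompt with $m$ responses, a full-support reference $r\in\Delta_m$, and $\tau>0$. A matrix $B\in[0,1]^{m\times m}$ is *reciprocal* if $B_{ij}+B_{ji}=1$. Let $p\mapsto A(p)$ be a continuous family of reciprocal matrices on a nonempty compact metric space $\mathcal U$. Define

$$g(\pi)=\min_{p\in\mathcal U,\ \nu\in\Delta_m}\Big\{\pi^\top A(p)\nu-\tau\,\mathrm{KL}(\pi\|r)+\tau\,\mathrm{KL}(\nu\|r)\Big\},\qquad V^\star=\max_{\pi\in\Delta_m} g(\pi).$$

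Taking $\nu=\pi$ shows that $V^\star\le1/2$. We use throughout the Gibbs inequality
$$\mathbb E_\nu f+\lambda\,\mathrm{KL}(\nu\|\mu)\ge-\lambda\log\mathbb E_\mu e^{-f/\lambda}\qquad(\lambda>0),$$
which is an equality for $\nu\propto\mu e^{-f/\lambda}$.

**The joint adversary.** For a law $Q$ of a pair $(P,Y)\in\mathcal U\times[m]$, let $\bar\nu_Q$ be the law of $Y$, let $I(Q)$ be the mutual information of $P$ and $Y$, and put $s_i(Q)=\mathbb E A_{iY}(P)$. By the chain rule, the lifted payoff of Anonymous (2027) is

$$L(\pi,Q)=\pi^\top s(Q)-\tau\,\mathrm{KL}(\pi\|r)+\tau\,\mathrm{KL}(\bar\nu_Q\|r)+\tau I(Q).\tag{1}$$

Theorem 3.1 of that paper, an application of Sion's minimax theorem, states that

$$g(\pi)=\min_Q L(\pi,Q),\qquad V^\star=\min_Q\max_\pi L(\pi,Q).\tag{2}$$

## 3 The Least Favorable Reference: An Exact Formula

Let $Y'\sim\bar\nu_Q$ be independent of $(P,Y)$, and define the *imitation payoff*
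$$\kappa(Q)=\mathbb E\,A_{Y'Y}(P).$$
This is the win rate of a leader who knows how often the opponent gives each response, but does not know the scenario.

**Theorem 3.1 (Least favorable reference).** *For every family $A$ and every $\tau>0$,*
$$\inf_r V^\star=\inf_Q\ \{\kappa(Q)+\tau I(Q)\}.\tag{3}$$

Imitation gives one inequality. For the other, we choose a reference under which imitation is a best response. Full proofs of all results appear in Appendix A.

For affine families, the kernel can also be eliminated. Let $\mathcal U\subset\mathbb R^d$ be a convex body, meaning a compact convex set with nonempty interior. Let $\|\cdot\|_{\mathcal U}$ be the norm with unit ball $\mathcal U-\mathcal U$.

**Corollary 3.2 (Floor of an ambiguity set).** *The infimum of $V^\star$ over all $m$, all $r$ and all affine families on $\mathcal U$ equals*
$$\inf_Q\Big\{\tfrac12-\tfrac12\,\mathbb E\|X-X'\|_{\mathcal U}+\tau I(Q)\Big\}.\tag{4}$$
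*Here $Y$ takes finitely many values, $X=\mathbb E[P\mid Y]$, and $X'$ is an independent copy of $X$. Moreover, $\kappa(Q)\ge\frac12-\frac12\mathbb E\|X-X'\|_{\mathcal U}$ for every affine family and every $Q$.*

**The value of knowing nothing.** Define
$$v_\infty(\tau)=-\tau\log\int_0^1e^{-u/\tau}\,du=-\tau\log\big(\tau(1-e^{-1/\tau})\big).$$
This is positive and at least $\tau\log(1/\tau)$. Lemma B.1 shows that every family satisfies
$$g(r)\ge v_\infty(\tau),\qquad \kappa(Q)+\lambda I(Q)\ge v_\infty(\lambda)\quad\text{for all }Q\text{ and }\lambda>0.\tag{5}$$
Thus $v_\infty(\tau)$ is available with no training and no preference data.

## 4 The Exact Floor for Finite Scenarios

Fix $K\ge2$, and let $v_K(\tau)$ be the infimum of $V^\star$ over all games with $K$ scenarios. Put $\phi(u)=e^{-u/\tau}$ and
$$H(t)=\frac{\phi(t)+(K-1)\,\phi(1-(K-1)t)}{K},\qquad 0\le t\le 1/K.$$
Let $M(t)$ be the average of $H$ over $[t,1/K]$, with $M(1/K)=H(1/K)$. Let $c$ be the smallest $t$ with $H(t)\le M(t)$.

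**Theorem 4.1 (Finite-scenario floor).** *For all $K\ge2$ and $\tau>0$,*
$$v_K(\tau)=-\tau\Big[K\int_0^c\log H(t)\,dt+(1-Kc)\log M(c)\Big].\tag{6}$$
*The infimum is unchanged if each scenario must be a ranking with ties. Moreover, $v_K(\tau)=v_\infty(\tau)$ if and only if*
$$\frac1K\le\tau-\frac1{e^{1/\tau}-1}.\tag{7}$$

Each scenario assigns the opponent's response a uniformly distributed rank $\xi_k$. Formula (3) reduces the problem to maximizing $\mathbb E\log\sum_k\alpha_k\phi(\xi_k)$ over priors $\alpha$ and couplings of the ranks. Condition (7) holds exactly when this sum can be made constant.

**Remark 1 (Saturation).** The floor stops decreasing at a finite number of groups. At $\tau=0.05$, complete knowledge of 21 transitive groups guarantees no more than knowing nothing. At the other end, $v_2(\tau)=\frac12-\tau\int_0^1\log\cosh\frac{u}{2\tau}\,du$.

## 5 Continuous Uncertainty and the Dimension Law

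A convex body may have infinitely many extreme scenarios, so Theorem 4.1 gives it only the floor $v_\infty(\tau)$, which vanishes as $\tau\to0$. By (4), a better floor requires a bound on mean distances.

### 5.1 A sharp inequality for mean distances

**Theorem 5.1.** *Let $X,X'$ be independent and identically distributed in a convex body $\mathcal U\subset\mathbb R^d$. Then*
$$\mathbb E\|X-X'\|_{\mathcal U}\le1-2^{-d}.$$
*Equality holds if and only if $\mathcal U$ is a parallelotope and $X$ is uniform on its vertices.*

If $\mathcal U$ is the unit ball of a norm $\|\cdot\|$, this reads $\mathbb E\|X-X'\|\le2(1-2^{-d})$, which is Lakos's conjecture.

The proof contracts $\mathcal U$ toward $X$. This is the map that Anonymous (2027) uses for localization, taken here with ratio $1/2$. Two random half-size copies must overlap substantially on average, whereas copies placed at distant points overlap little.

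### 5.2 The floor in dimension d

Let $v^{\rm aff}_d(\tau)$ be the infimum of $V^\star$ over affine families on compact convex sets of dimension at most $d$. Put $\omega=2^{-(d+1)}$.

**Theorem 5.2 (Dimension law).** *Every such family satisfies $V^\star\ge\inf_Q\kappa(Q)\ge\omega$. More precisely,*
$$\begin{aligned}\omega+\tau d\log2-\tau\log(e/2)&\le v^{\rm aff}_d(\tau)\le\omega+\tau d\log2&&(\tau\le\omega),\\ v_\infty(\tau)&\le v^{\rm aff}_d(\tau)\le v_\infty(\tau)+\tau/2&&(\tau\ge\omega).\end{aligned}$$
*The floor (4) of a convex body in $\mathbb R^d$ tends to $\omega$ as $\tau\to0$ if and only if the body is a parallelotope.*

Letting $\tau\to0$ in a fixed game gives a policy that wins with probability at least $2^{-(d+1)}$ against every response in every scenario. The extremal game has $d$ binary issues and evaluators who rank responses lexicographically. Only the fraction of evaluators on each side of each issue is uncertain.

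Additional structure removes the exponential loss.

**Proposition 5.3 (Structured families).** *In each case below, the stated number is a lower bound on $\inf_Q\kappa(Q)$, and hence on $V^\star$.*

*(a) If $A_{ij}(p)=\frac12+R_i(p)-R_j(p)$ with affine rewards on a set of dimension $d\ge1$, the bound is $\frac1{2(d+1)}$. It is sharp as $\tau\to0$.*

*(b) If $A$ is affine on an ellipsoid, the bound is $(2-\sqrt2)/4$. No larger constant holds for all $d$ and $\tau$.*

*(c) If $A(w)=\sum_kw_kA^k$ with reciprocal $A^k$ and $\mathcal U=\{w\in\Delta_K:\mathrm{KL}(w\|w_0)\le\rho\}$, the bound is $\frac12-\sqrt{\rho/6}$, for every $K$.*

## 6 Efficient Guarantees and Their Limit

### 6.1 Reaching the imitation bound without integrals

Let $b_j(\pi)=\min_{p\in\mathcal U}[A(p)^\top\pi]_j$, attained at $p_j(\pi)$. For affine $A$ this is a linear minimization. The quantity
$$\tilde g(\pi)=-\tau\,\mathrm{KL}(\pi\|r)-\tau\log\sum_jr_je^{-b_j(\pi)/\tau}$$
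is a computable lower bound on $g(\pi)$.

Start from $\pi_1=r$. In round $t$, let $Q_t$ put mass proportional to $r_je^{-b_j(\pi_t)/\tau}$ on $(p_j(\pi_t),j)$. Then set $\pi_{t+1}\propto re^{\bar s_t/\tau}$, where $\bar s_t=t^{-1}\sum_{u\le t}s(Q_u)$.

**Proposition 6.1.** *The average $\bar\pi_T$ of $\pi_1,\dots,\pi_T$ satisfies*
$$g(\bar\pi_T)\ge\tilde g(\bar\pi_T)\ge\inf_Q\kappa(Q)-\frac{1+\log T}{2\tau T}.$$

The bound $2^{-(d+1)}$ and those of Proposition 5.3 can thus be approached and certified with $m$ linear minimizations per round, at an additive rate independent of dimension.

### 6.2 Approximation resistance

A *polytope instance* consists of a polytope $\mathcal U$ given by rational linear inequalities, a rational affine family $A$, and the uniform reference.

**Theorem 6.2 (The floor is the computational limit).** *Fix $\tau>0$, $\varepsilon>0$ and an integer $N\ge2$.*

*(a) It is NP-hard to distinguish polytope instances with $V^\star\le v_\infty(\tau)+\frac3{2N}$ from those with $g(r)\ge\frac12-\varepsilon$. Unless NP = coNP, the latter do not all have polynomial-size, efficiently checkable proofs that $V^\star>v_\infty(\tau)+\frac3{2N}$.*

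*(b) Unless P = NP, no polynomial-time algorithm returns a policy with $g(\pi)\ge v_\infty(\tau)+\frac2N$ on every polytope instance with $V^\star\ge\frac12-\tau\log N-\varepsilon$.*

Since $v_\infty(\tau)\le g(r)\le V^\star\le1/2$ always holds, the gap in (a) is optimal at both ends for every $\tau$. With $N=\lceil1/\tau\rceil$, part (b) rules out any fixed additive error below $1/2$ once $\tau$ is small enough.

The reduction hides a game of nearly minimal value at the integral points of a label-cover relaxation. Spread-out fractional points give a noticeable advantage only to responses of small total reference mass, and the KL penalty keeps the opponent from exploiting those.

**Remark 2 (The role of regularization).** At $\tau=0$ the objective is $\min_jb_j(\pi)$, and maximizing it is a linear program by duality. The hardness therefore comes from regularization. The continuous Mirror-Prox method of Anonymous (2027) needs only polynomially many rounds on our instances, so the difficulty lies in the integrals it assumes.

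## 7 Conclusion

Under preference uncertainty, the nominal guarantee of $1/2$ is replaced by the imitation formula (3). It gives the exact floor for any number of groups, the sharp constant $2^{-(d+1)}$ in dimension $d$, and a proof of Lakos's conjecture. Over general polytopes, efficient certification cannot improve on the floor that holds without preference information.

These are worst-case statements. The hard instances have growing dimension and many responses, and do not preclude fast algorithms for small or structured families. The dimension law at positive $\tau$ is determined only to within $\tau/2$, and its exact form remains open.

## References

- S. Ahmed, D. Ghosh, D. Tang, Y. Wang, A. Velasquez, Y. Wang. Robust Nash alignment under preference uncertainty. arXiv:2610.00715, 2026.
- Anonymous. Robust Nash learning from human feedback under preference uncertainty. Submitted to ICLR, 2027.
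- S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy. Proof verification and the hardness of approximation problems. *J. ACM*, 1998.
- K. Bhatia, A. Pananjady, P. Bartlett, A. Dragan, M. Wainwright. Preference learning along multiple criteria: A game-theoretic perspective. *NeurIPS*, 2020.
- S. Chakraborty et al. MaxMin-RLHF: Alignment with diverse human preferences. *ICML*, 2024.
- M. Charikar, A. Lassota, P. Ramakrishnan, A. Vetta, K. Wang. Six candidates are often enough to win a voter majority. *STOC*, 2025.
- Y. Cheng, Z. Jiang, K. Munagala, K. Wang. Group fairness in committee selection. *ACM Trans. Econ. Comput.*, 2020.
- L. Danzer, B. Grünbaum. Über zwei Probleme bezüglich konvexer Körper von P. Erdős und von V. L. Klee. *Math. Z.*, 1962.
- D. Gupta, A. Fisch, C. Dann, A. Agarwal. Mitigating preference hacking in policy optimization with pessimism. arXiv:2503.06810, 2025.
- V. Guruswami, P. Raghavendra, R. Saket, Y. Wu. Bypassing UGC from some optimal geometric inapproximability results. *ACM Trans. Algorithms*, 2016.
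- G. H. Hardy, J. E. Littlewood, G. Pólya. Some simple inequalities satisfied by convex functions. *Messenger Math.*, 1929.
- H. Khalaf, S. L. Wang, D. Halpern, I. Shapira, F. du Pin Calmon, A. D. Procaccia. Robust AI evaluation through maximal lotteries. arXiv:2602.21297, 2026.
- G. Lakos. On averaged self-distances in finite dimensional Banach spaces. arXiv:2411.14129, 2024.
- R. Munos et al. Nash learning from human feedback. *ICML*, 2024.
- R. Raz. A parallel repetition theorem. *SIAM J. Comput.*, 1998.
- A. Selman. P-selective sets, tally languages, and the behavior of polynomial time reducibilities on NP. *Math. Systems Theory*, 1979.
- B. Wang, R. Wang. The complete mixability and convex minimization problems with monotone marginal densities. *J. Multivariate Anal.*, 2011.
- J. Zhang, L. Zhang, K. Grimes, Z. Yu, G. Swamy, Z. S. Wu. Back to Blackwell: Closing the loop on intransitivity in multi-objective preference fine-tuning. arXiv:2602.19041, 2026.

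## A Proofs of the Main Results

### A.1 Proof of Theorem 3.1 and Corollary 3.2: the exact formula

**Imitation.** By (1), $L(\bar\nu_Q,Q)=\kappa(Q)+\tau I(Q)$ for every $r$. Together with (2), this gives "$\ge$" in (3).

**Choice of reference.** Suppose $\bar\nu_Q$ has full support, and take $r_i\propto\bar\nu_{Q,i}\,e^{-s_i(Q)/\tau}$. The maximizer of $L(\cdot,Q)$ is proportional to $re^{s(Q)/\tau}$, so it equals $\bar\nu_Q$. Hence $V^\star\le\kappa(Q)+\tau I(Q)$ for this $r$.

For general $Q$, replace $Y$ with probability $\eta$ by an independent uniform response. This gives full support and does not increase $I$. Also, $\kappa$ converges to $\kappa(Q)$ as $\eta\to0$. This proves (3).

**Eliminating the kernel.** Write $x_j=\mathbb E[P\mid Y=j]$, chosen arbitrarily in $\mathcal U$ when $\Pr(Y=j)=0$. Then $X=x_Y$ and $X'=x_{Y'}$. Affinity gives $\kappa(Q)=\mathbb EA_{Y'Y}(X)$. Exchanging $Y$ with $Y'$ and using reciprocity,
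$$\kappa(Q)=\tfrac12-\tfrac12\,\mathbb E\big[A_{Y'Y}(X')-A_{Y'Y}(X)\big].$$
The dual norm of a linear functional is its width on $\mathcal U$. Therefore $\|x-x'\|_{\mathcal U}$ is the maximum of $f(x)-f(x')$ over affine $f:\mathcal U\to[0,1]$, which proves the inequality for $\kappa$.

For equality, choose for each $i<j$ an affine $A_{ij}:\mathcal U\to[0,1]$ with $A_{ij}(x_i)-A_{ij}(x_j)=\|x_i-x_j\|_{\mathcal U}$. Set $A_{ji}=1-A_{ij}$ and $A_{ii}=1/2$. Taking the infimum of (3) over $A$ gives (4). ∎

### A.2 Proof of Theorem 4.1: finite scenarios

**The extremal profile.** A change of variables gives
$$K\int_0^tH=\int_0^t\phi+\int_{1-(K-1)t}^1\phi.\tag{8}$$
Thus, for $t<1/K$, $M(t)$ is also the average of $\phi$ over $[t,1-(K-1)t]$. Define $h(x)=H(x/K)$ for $0\le x<Kc$ and $h(x)=M(c)$ for $Kc\le x\le1$. Then $\int_0^1h=\int_0^1\phi$, and the right side of (6) is $-\tau\int_0^1\log h$.

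The function $H$ is convex. For $t<c$ it exceeds its average over $[t,1/K]$, so $H'(t)<0$. If $c>0$, continuity gives $H(c)=M(c)$. Hence $h$ is nonincreasing, and it is constant exactly when $c=0$.

**Lower bound.** Fix $Q$, and put $\alpha_k=\Pr(P=k)$ and $X_k=\Pr(P=k\mid Y)$. Lemma B.1 supplies uniform variables $\xi_1,\dots,\xi_K$ on a common extension of the probability space with
$$\kappa(Q)=\sum_k\mathbb E[X_kA_{Y'Y}(k)]\ge\mathbb E\sum_kX_k\xi_k.$$
Since $I(Q)=\mathbb E\,\mathrm{KL}(X\|\alpha)$, the Gibbs inequality applied pointwise yields
$$\kappa(Q)+\tau I(Q)\ge-\tau\,\mathbb E\log S,\qquad S=\sum_k\alpha_k\phi(\xi_k).$$

Let $\Lambda(x)=\sup_{\Pr(E)=x}\mathbb E[S\mathbf 1_E]$. This is the integral over $[0,x]$ of the decreasing rearrangement of $S$, and is concave.

For $t\le1/K$, choose an event $E$ of probability $Kt$ containing every event $\{\xi_k\le t\}$. For each $k$, the remainder $E\setminus\{\xi_k\le t\}$ has probability $(K-1)t$. Since $\phi$ decreases, $\mathbb E[\phi(\xi_k)\mathbf 1_E]$ is at least the right side of (8). Averaging with weights $\alpha_k$ gives $\Lambda(x)\ge\int_0^xh$ for $x\le Kc$.

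At $x=1$ the two sides agree. The right side is linear on $[Kc,1]$, so concavity extends the inequality to all $x$. Fact B.2 gives $\mathbb E\log S\le\int_0^1\log h$, and Theorem 3.1 gives "$\ge$" in (6).

**Upper bound.** Couple the ranks in two cases.

- With probability $Kc$, draw $k$ uniformly from $[K]$ and $t$ uniformly from $[0,c]$. Set $\xi_k=t$, and set every other rank to $1-(K-1)t$.
- With probability $1-Kc$, make each rank uniform on $[c,1-(K-1)c]$, coupled so that $\sum_k\phi(\xi_k)$ is constant.

When $c<1/K$, the second coupling exists by Fact B.3. Indeed, in that case $\phi(\xi_k)$ has density proportional to $1/x$ on $[a,b]=[\phi(1-(K-1)c),\phi(c)]$, and its mean is $M(c)\ge H(c)=a+(b-a)/K$.

Each $\xi_k$ is now uniform on $[0,1]$. The variable $S=K^{-1}\sum_k\phi(\xi_k)$ has the law of $h$ at a uniform point.

Given $\xi$, draw $P=k$ with probability proportional to $\phi(\xi_k)$. Let the response be $Y=(\lfloor n\xi_k\rfloor)_{k\le K}$. Scenario $k$ prefers the response with smaller $k$th coordinate and scores ties as $1/2$. Then $\kappa(Q)\le\mathbb E\xi_P+\frac1{2n}$. By data processing, $I(Q)\le\mathbb E\,\mathrm{KL}(\Pr(P=\cdot\mid\xi)\,\|\,\mathrm{unif})$. The equality case of the Gibbs inequality gives
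$$\kappa(Q)+\tau I(Q)\le-\tau\,\mathbb E\log S+\frac1{2n}.$$
Apply Theorem 3.1 and let $n\to\infty$.

**Saturation.** By strict Jensen, $v_K=v_\infty$ exactly when $h$ is constant. This is the condition $H(0)\le M(0)$, namely $(1+(K-1)e^{-1/\tau})/K\le\tau(1-e^{-1/\tau})$, which rearranges to (7). ∎

### A.3 Proof of Theorem 5.1: mean distances

Normalize volume so that $\mathrm{vol}(\mathcal U)=1$. Let $\alpha$ be the law of $X$, and put $\mathcal U_x=(x+\mathcal U)/2\subseteq\mathcal U$ for $x\in\mathcal U$.

**Overlap of translates.** Let $0<t=\|u\|_{\mathcal U}\le1$. A chord of $\mathcal U$ parallel to $u$ has Euclidean length $\ell\le|u|/t$. It therefore overlaps its translate by $u$ in length $(\ell-|u|)_+\le(1-t)\ell$. Fubini's theorem gives
$$\mathrm{vol}\big(\mathcal U\cap(\mathcal U+u)\big)\le1-\|u\|_{\mathcal U},\tag{9}$$
which also holds for $u=0$.

**Second moment.** The function $F(z)=2^d\,\alpha\{x:z\in\mathcal U_x\}$ is a probability density on $\mathcal U$. By Cauchy–Schwarz and (9),
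$$1\le\int_{\mathcal U}F^2=4^d\,\mathbb E\,\mathrm{vol}(\mathcal U_X\cap\mathcal U_{X'})=2^d\,\mathbb E\,\mathrm{vol}\big(\mathcal U\cap(\mathcal U+X-X')\big)\le2^d\big(1-\mathbb E\|X-X'\|_{\mathcal U}\big).$$
This is the inequality. The uniform law on the vertices of a parallelotope attains it, because distinct vertices are at distance $1$.

Conversely, assume equality. Then $F=1$ almost everywhere on $\mathcal U$.

**Extreme points are atoms.** Let $e$ be an extreme point, and choose $z_n\to e$ with $F(z_n)=1$. The sets $\{x\in\mathcal U:2z_n-x\in\mathcal U\}$ have $\alpha$-measure $2^{-d}$. They shrink to $e$, because any limit point $x$ satisfies $x,\,2e-x\in\mathcal U$. Hence $\alpha\{e\}\ge2^{-d}$.

Let $Z$ be the finite set of atoms of mass at least $2^{-d}$. Then $\mathcal U=\mathrm{conv}\,Z$ is a polytope. Since $F=1$ almost everywhere, these atoms have mass exactly $2^{-d}$, and the bodies $\mathcal U_x$ for $x\in Z$ have disjoint interiors.

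**There is no other mass.** Let $\alpha'$ be the restriction of $\alpha$ to the complement of $Z$, and suppose $\alpha'\ne0$. Let $G$ be the closure of $\mathcal U\setminus\bigcup_{x\in Z}\mathcal U_x$. It is a nonempty finite union of full-dimensional polytopes, and
$$2^d\,\alpha'\{x:z\in\mathcal U_x\}=\mathbf 1_G(z)\quad\text{for almost every }z.\tag{10}$$
If $x\in\operatorname{supp}\alpha'$, the left side is positive throughout the interior of $\mathcal U_x$. Thus $\mathcal U_x\subseteq G$.

Choose a linear functional $f$ with a unique minimizer $z_0$ on $G$ and a unique minimizer $e$ on $\mathcal U$. Take points $z_n\in G$ that satisfy (10) and converge to $z_0$. If $x_n\in\operatorname{supp}\alpha'$ and $z_n\in\mathcal U_{x_n}$, then $(x_n+e)/2\in G$ and $f((x_n+e)/2)\le f(z_n)$. This forces $(x_n+e)/2\to z_0$.

So sets of $\alpha'$-measure $2^{-d}$ shrink to the point $2z_0-e$. That point is an atom of $\alpha'$ of mass at least $2^{-d}$, contradicting the definition of $Z$. Therefore $\alpha$ is uniform on $Z$, and $|Z|=2^d$.

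**The atoms are antipodal.** For distinct $x,x'\in Z$, the bodies $\mathcal U+x$ and $\mathcal U+x'$ have disjoint interiors. Some nonzero linear $f$ thus satisfies $f(x')+\max_{\mathcal U}f\le f(x)+\min_{\mathcal U}f$. It follows that $x$ maximizes and $x'$ minimizes $f$ on $\mathcal U$. By Fact B.4, $Z$ is the vertex set of a parallelotope, and this parallelotope is $\mathcal U$. ∎

### A.4 Proof of Theorem 5.2: the dimension law

**Lower bounds.** Work in the affine hull of $\mathcal U$. Corollary 3.2 and Theorem 5.1 give $\kappa\ge\omega$, and a singleton has $\kappa=1/2$. For $\tau\le\omega$, put $\theta=\tau/\omega$. By (5),
$$\kappa+\tau I=(1-\theta)\kappa+\theta(\kappa+\omega I)\ge(1-\theta)\omega+\theta\omega\log(1/\omega)=\omega+\tau d\log2-\tau\log(e/2).$$
The lower bound $v_\infty(\tau)$ is (5).

**The lexicographic game.** Take $\mathcal U=[0,1]^d$ and responses $\{0,1\}^d$. For $i\ne j$, let $k$ be the first coordinate where they differ. Set $A_{ij}(p)=p_k$ if $i_k=1$, and $A_{ij}(p)=1-p_k$ otherwise. With diagonal $1/2$, this family is affine and reciprocal.

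Let $P$ be a uniform vertex and $Y=P$. Then $A_{iY}(P)=0$ for $i\ne Y$, so $\kappa=\omega$ and $I=d\log2$. Theorem 3.1 gives $v^{\rm aff}_d(\tau)\le\omega+\tau d\log2$ for every $\tau$.

For $\omega\le\tau\le1$, use this game in the smallest dimension $d'\ge0$ for which $x=2^{-(d'+1)}/\tau\le1$. Then $d'\le d$ and $x\in[\frac12,1]$. The upper bound becomes
$$\tau\log(1/\tau)+\tau(x-\log2x)\le v_\infty(\tau)+\tau/2.$$
For $\tau>1$, use $V^\star\le1/2$.

**Extremal bodies.** Mean distance is weakly continuous in the law of $X$. Its maximum is therefore attained, and is approached by finitely supported laws. For such a law we may take $Y=P$ in (4), with finite $I$. So (4) tends to $\frac12-\frac12\max\mathbb E\|X-X'\|_{\mathcal U}$ as $\tau\to0$. The last claim now follows from Theorem 5.1. ∎

### A.5 Proof of Proposition 5.3: structured families

**(a)** Fix $Q$. We may assume $\kappa<1/4$. Choose coordinates on the affine hull of the support of $P$ so that $P$ has mean zero and identity covariance. Write $R_j(p)=x_j^\top p+\beta_j$ and $\bar x=\mathbb Ex_Y$. Then $\frac12-\kappa=\mathbb E[P^\top(x_Y-\bar x)]$, so
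$$(\tfrac12-\kappa)^2\le d\,\mathbb E|x_Y-\bar x|^2\le d\,\mathbb E\operatorname{Var}\big(R_{Y'}(P)\mid P\big).$$

For each $p$, the rewards lie in an interval of length $1/2$. Put $\zeta=\mathbb E[R_{Y'}(P)\mid P]-\min_jR_j(P)$. The conditional variance is at most $\zeta(\frac12-\zeta)$. Also $\mathbb E\zeta\le\kappa$, since $R_Y(P)\le\min_jR_j(P)+\frac12$.

The function $u(\frac12-u)$ is concave, and increasing on $[0,\frac14]$. Hence $(\frac12-\kappa)^2\le d\kappa(\frac12-\kappa)$, which gives $\kappa\ge\frac1{2(d+1)}$.

For sharpness, take $\mathcal U=\Delta_{d+1}$ and $R_j(p)=p_j/2$. Let $Y$ be uniform and let $P$ be the $Y$th vertex. Then $\kappa=\frac1{2(d+1)}$ and $I=\log(d+1)$.

**(b)** By affine invariance, take the Euclidean unit ball, for which $\|u\|_{\mathcal U}=|u|/2$. Since $\mathbb E|X-X'|^2\le2$, Corollary 3.2 gives the bound. The uniform law on $d$ orthonormal vectors has $\mathbb E|X-X'|=(1-1/d)\sqrt2$, which proves sharpness.

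**(c)** The vector $X=\mathbb E[P\mid Y]$ lies in $\mathcal U$. For $\lambda>0$, Lemma B.1 and the Gibbs and Jensen inequalities give
$$\kappa\ge\mathbb E\sum_kX_k\xi_k\ge-\lambda\rho-\lambda\,\mathbb E\log\sum_kw_{0,k}e^{-\xi_k/\lambda}\ge v_\infty(\lambda)-\lambda\rho.$$
The estimate $\sinh x\le xe^{x^2/6}$ yields $v_\infty(\lambda)\ge\frac12-\frac1{24\lambda}$. Optimize over $\lambda$. ∎

### A.6 Proof of Proposition 6.1: the algorithm

Let $\tilde L(\pi,Q)=L(\pi,Q)-\tau I(Q)$. It is concave in $\pi$ and convex in $Q$. By the Gibbs inequality, $\tilde g(\pi)=\min_Q\tilde L(\pi,Q)\le g(\pi)$, and $Q_t$ attains this minimum at $\pi_t$.

We use the standard follow-the-leader argument. Put $f_t(\pi)=\pi^\top s(Q_t)-\tau\mathrm{KL}(\pi\|r)$ and $\Phi_t=\max_\pi\sum_{u\le t}f_u(\pi)$, with $\Phi_0=0$ and $\bar s_0=0$. The definition of $\pi_t$ gives
$$\sum_{u\le t}f_u(\pi)=\Phi_{t-1}+f_t(\pi_t)+(\pi-\pi_t)^\top\big(s(Q_t)-\bar s_{t-1}\big)-t\tau\,\mathrm{KL}(\pi\|\pi_t).$$
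By Pinsker's inequality, the last two terms sum to at most $1/(2t\tau)$. Thus $\Phi_T-\sum_tf_t(\pi_t)\le T\epsilon_T$, where $\epsilon_T=(1+\log T)/(2\tau T)$.

Let $\bar Q$ be the average of the $Q_t$. Concavity and convexity give
$$\tilde g(\bar\pi_T)\ge\frac1T\sum_t\tilde L(\pi_t,Q_t)\ge\max_\pi\tilde L(\pi,\bar Q)-\epsilon_T\ge\kappa(\bar Q)-\epsilon_T.\qquad∎$$

### A.7 Proof of Theorem 6.2: approximation resistance

**A base game.** For $a\in\mathbb Z_N$, let $\langle a\rangle\in\{0,\dots,N-1\}$ be its representative. For $k,a,b\in\mathbb Z_N$, put
$$C^k(a,b)=\tfrac12\operatorname{sign}\big(\langle b-k\rangle-\langle a-k\rangle\big).$$
Let $q(n)\propto e^{-(n+1/2)/(N\tau)}$ on $\{0,\dots,N-1\}$, and let $\bar u=\sum_nq(n)(n+\frac12)/N$. Then
$$\bar u+\tau\,\mathrm{KL}(q\|\mathrm{unif})=-\tau\log\frac1N\sum_ne^{-(n+1/2)/(N\tau)}\le v_\infty(\tau)+\frac1{2N}.\tag{11}$$
If $k$ is uniform and $\langle b-k\rangle\sim q$ is independent of $k$, then $\mathbb EC^k(a,b)=\bar u-\frac12$ for every fixed $a$.

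**The instance.** Choose $0<\delta\le8\tau\varepsilon e^{-1/(2\tau)}$. Given formulas $\psi_1,\dots,\psi_N$, apply Fact B.5 to each with soundness $\delta$. Taking disjoint copies preserves label-cover values. Since $N$ is constant, we may thus give all $N$ instances the same left vertex set $\mathcal V$, of polynomial size.

For each $(l,k)\in[N]\times\mathbb Z_N$, introduce nonnegative variables $\mu$, $z_x(\sigma)$, $z_w(\gamma)$ and $z_{xx'}(\sigma,\sigma')$, all carrying the superscript $lk$. Here $x,x'\in\mathcal V$, $w$ is a right vertex of instance $l$, $\sigma,\sigma'\in\Sigma$ and $\gamma\in\Gamma$. Impose
$$\sum_\sigma z_x(\sigma)=\mu,\qquad z_w(\gamma)=\sum_{\sigma:\,h_e(\sigma)=\gamma}z_x(\sigma)\quad\text{for each edge }e=(x,w)\text{ of instance }l,$$
$$\sum_{\sigma'}z_{xx'}(\sigma,\sigma')=z_x(\sigma),\qquad z_{xx'}(\sigma,\sigma')=z_{x'x}(\sigma',\sigma).$$
Together with $\sum_{l,k}\mu^{lk}\le1$, these constraints define a polytope $\mathcal U$ containing $0$.

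Responses are triples $i=(t,x,a)\in[N]\times\mathcal V\times\mathbb Z_N^\Sigma$. Call $t$ the *block* of $i$, and write $\pi[t]$ for the mass that $\pi$ gives block $t$. For $j=(t',x',a')$, set
$$A_{ij}(z)=\frac12+\sum_{l\notin\{t,t'\}}\ \sum_k\ \sum_{\sigma,\sigma'}z^{lk}_{xx'}(\sigma,\sigma')\,C^k(a_\sigma,a'_{\sigma'}).$$
The weights sum to at most one, so the entries lie in $[0,1]$. Symmetry of $z$ and antisymmetry of $C^k$ give reciprocity. The instance has polynomial size.

**Claim 1.** *If $\psi_l$ is satisfiable, every policy satisfies $g(\pi)\le v_\infty(\tau)+\frac1N+\frac12\pi[l]$.*

Take a perfect labeling of instance $l$, with left labels $\sigma(x)$, and put $b(i)=a_{\sigma(x)}$. For each $k$, set $\mu^{lk}=1$, let the variables $z^{lk}$ be the indicators of the labeling, and set all other variables to zero. This point of $\mathcal U$ has kernel
$$A_{ij}=\tfrac12+\mathbf 1\{t\ne l,\ t'\ne l\}\,C^k(b(i),b(j)).$$
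Under $r$, the value $b(j)$ is uniform and independent of the block. The opponent $\nu_k(j)=r_jN\,q(\langle b(j)-k\rangle)$ therefore has $\mathrm{KL}(\nu_k\|r)=\mathrm{KL}(q\|\mathrm{unif})$, and its block remains uniform and independent of $b(j)$.

Average over uniform $k$. A leader response outside block $l$ wins with probability
$$\tfrac12+\big(1-\tfrac1N\big)\big(\bar u-\tfrac12\big)\le\bar u+\tfrac1{2N}.$$
A response inside block $l$ wins with probability $\frac12\le\bar u+\frac12$. Dropping the leader's penalty and using (11) proves the claim.

**Claim 2.** *Let $\pi$ draw its block from $\theta\in\Delta_N$ and, independently, draw $(x,a)$ uniformly. If $\psi_l$ is unsatisfiable for every $l$ with $\theta_l<1$, then $g(\pi)\ge\frac12-\tau\,\mathrm{KL}(\theta\|\mathrm{unif})-\varepsilon$.*

Fix $z\in\mathcal U$, an unsatisfiable $\psi_l$, and $k$ with $\mu=\mu^{lk}>0$. Label the vertices independently according to $z_x/\mu$ and $z_w/\mu$. An edge $(x,w)$ is satisfied with probability
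$$\sum_\gamma z_w(\gamma)^2/\mu^2\ge\sum_\sigma z_x(\sigma)^2/\mu^2.$$
Left-regularity and soundness give
$$\mathbb E_x\sum_\sigma z^{lk}_x(\sigma)^2\le\delta\,(\mu^{lk})^2,\tag{12}$$
which is also true when $\mu^{lk}=0$.

Let $\bar C^k(b)=N^{-1}\sum_aC^k(a,b)$. It has mean zero for uniform $b$, and absolute value at most $\frac12$. For $j=(t',x',a')$,
$$D_j:=[A(z)^\top\pi]_j-\tfrac12=\sum_{l\ne t'}(1-\theta_l)\sum_k\sum_\sigma z^{lk}_{x'}(\sigma)\,\bar C^k(a'_\sigma).$$
Under $j\sim r$, the coordinates $a'_\sigma$ are uniform and independent of each other and of $(t',x')$. So $\mathbb ED_j=0$, and by (12) the $(l,k)$ term has $L^2$ norm at most $\mu^{lk}\sqrt\delta/2$. The triangle inequality gives $\mathbb ED_j^2\le\delta/4$.

Since $|D_j|\le\frac12$ and $e^{-u}\le1-u+\frac12u^2e^{|u|}$,
$$\tau\log\mathbb E_{j\sim r}\,e^{-D_j/\tau}\le\frac{\delta e^{1/(2\tau)}}{8\tau}\le\varepsilon.$$
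This holds for every $z$, so the Gibbs inequality proves the claim.

**Part (a).** Let all $N$ formulas equal $\psi$. Every policy has a block of mass at most $1/N$. If $\psi$ is satisfiable, Claim 1 therefore gives $V^\star\le v_\infty(\tau)+\frac3{2N}$. Otherwise, Claim 2 with uniform $\theta$ gives $g(r)\ge\frac12-\varepsilon$. Proofs of the stated kind would thus be polynomial-size proofs of unsatisfiability.

**Part (b).** Suppose the algorithm exists. Given $N$ formulas, run it on the instance above for its polynomial time bound, and discard a formula whose block has the least mass. If no policy is returned, discard any formula.

We claim that if some formula was satisfiable, then some remaining formula is satisfiable. This is clear if at least two were. If only $\psi_l$ was, Claim 2 with $\theta_l=1$ shows that $V^\star\ge\frac12-\tau\log N-\varepsilon$. The output then has $g(\pi)\ge v_\infty(\tau)+\frac2N$. Claim 1 forces $\pi[l]\ge2/N$, so $\psi_l$ is kept.

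To decide satisfiability, start with a list containing the input formula. For each variable in turn, replace every listed formula by its two restrictions, and then apply the discarding step until fewer than $N$ remain. Throughout, the list contains a satisfiable formula exactly when the input is satisfiable. At the end it contains only constants. The procedure runs in polynomial time, so P = NP. ∎

## B Auxiliary Results

**Lemma B.1 (Ranks).** *Let $Y,Y'$ be independent with law $\mu\in\Delta_m$, let $B$ be reciprocal, and let $f:[m]\to[0,\infty)$. On an extension of the probability space there is a uniform variable $\xi\in[0,1]$ with*
$$\mathbb E[f(Y)B_{Y'Y}]\ge\mathbb E[f(Y)\,\xi].$$
*Consequently, $\mu^\top B\nu+\lambda\,\mathrm{KL}(\nu\|\mu)\ge v_\infty(\lambda)$ for all $\nu\in\Delta_m$ and $\lambda>0$, and (5) holds.*

*Proof.* Order the responses by decreasing $f$, and assign them consecutive subintervals of $[0,1]$ of lengths $\mu_j$. Draw $\xi$ uniformly from the interval of $Y$. Then $f(Y)=f^\downarrow(\xi)$ for a nonincreasing function $f^\downarrow$. By symmetry and reciprocity,
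$$\mathbb E[f(Y)B_{Y'Y}]=\tfrac12\,\mathbb E\big[f(Y)B_{Y'Y}+f(Y')B_{YY'}\big]\ge\tfrac12\,\mathbb E\min\{f(Y),f(Y')\}=\int_0^1uf^\downarrow(u)\,du.$$
The last step uses that the maximum of two independent uniform variables has density $2u$.

For the consequence, we may assume $\nu\ll\mu$. Take $f=\nu/\mu$. Then $f^\downarrow$ is a density on $[0,1]$ with $\int f^\downarrow\log f^\downarrow=\mathrm{KL}(\nu\|\mu)$, and the Gibbs inequality applies.

Choosing $\mu=r$ gives the first part of (5). For the second, take $\mu=\bar\nu_Q$, $B=A(P)$ and $\nu$ the law of $Y$ given $P$, and average over $P$. ∎

We use the following published results.

**Fact B.2 (Hardy, Littlewood & Pólya, 1929).** Let $f,h$ be bounded nonincreasing functions on $[0,1]$ with $\int_0^xf\ge\int_0^xh$ for all $x$, and equality at $x=1$. Then $\int_0^1\Theta(f)\le\int_0^1\Theta(h)$ for every continuous concave $\Theta$ on an interval containing their ranges.

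**Fact B.3 (Wang & Wang, 2011).** Suppose a law on $[a,b]$ has a nonincreasing density and mean at least $a+(b-a)/K$. Then there are $K$ random variables, each with this law, whose sum is constant.

**Fact B.4 (Danzer & Grünbaum, 1962).** Let $Z$ affinely span $\mathbb R^d$, and suppose every two of its points lie on distinct parallel supporting hyperplanes of $\mathrm{conv}\,Z$. Then $|Z|\le2^d$, with equality only for the vertex set of a parallelotope.

**Fact B.5 (Label cover; Arora et al., 1998; Raz, 1998).** For every $\delta>0$ there are finite alphabets $\Sigma,\Gamma$ and a polynomial-time map from 3-CNF formulas to left-regular bipartite graphs without isolated vertices, whose edges $e$ carry functions $h_e:\Sigma\to\Gamma$. A labeling satisfies $e=(x,w)$ if $h_e$ sends the label of $x$ to the label of $w$. For a satisfiable formula, some labeling satisfies every edge. For an unsatisfiable formula, no labeling satisfies more than a fraction $\delta$ of the edges.
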